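\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bom}{\boldsymbol{\omega}}

\title{Conditioning of Random Fourier Feature Matrices\\ without Trace Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for random feature models often depend on the conditioning of the feature matrix. For $m$ well-separated data points and Student's $t$ weights, Yu and Schaeffer showed that this matrix is well-conditioned with high probability once the number of features is of order $m\log m$. Their proof rests on the matrix Bernstein inequality. We give a one-page proof that quotes no matrix concentration theorem and needs no trace inequality such as Golden--Thompson or Lieb's theorem. Inserting conditional expectations into a product of independent random matrices bounds its mean by a product of scalars, after which the scalar Chernoff calculation applies. The theorem is recovered in full, with the same constant $C=6$, for every $m\geq1$.
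\end{abstract}

\section{Introduction}
The random feature method \cite{RR} replaces a kernel by a finite collection of randomly sampled Fourier modes, so that training reduces to a linear system. The singular values of this system govern its stability and enter the generalization bounds \cite{CS}. In \cite{CSW}, they were shown to concentrate in several settings, including that of separated data and random weights. In \cite{LNS}, a result of this type was proved for Cauchy weights and applied to operator learning. Yu and Schaeffer \cite[Theorem 3.1]{YS} treated the multivariate Student's $t$ family, and their theorem is the subject of this note.

The argument in \cite{YS}, like the one in \cite{LNS}, splits the error into a bias and a fluctuation. It estimates the bias, the summands, and the variance with Gershgorin's theorem, and then invokes the matrix Bernstein inequality. That inequality contains the real difficulty: the summands do not commute, so the exponential of their sum does not factor. Quoting the matrix Chernoff inequality instead would shorten the verification but leave the same difficulty inside the citation.

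Several ways to handle the noncommutativity are known. Rudelson \cite{Ru} used symmetrization and the noncommutative Khintchine inequality. Ahlswede and Winter \cite{AW} applied Markov's inequality to the trace exponential and removed one summand at a time with the Golden--Thompson inequality; see also \cite{Ol,Re}. Golden--Thompson is in turn usually derived from the Lie product formula and an inductively proved inequality for traces of products. In \cite{Tr12}, Lieb's concavity theorem takes its place. More elementary treatments use exchangeable pairs with a mean value trace inequality \cite{MJ}, or symmetrization with a direct proof of the matrix Khintchine inequality \cite{Tr16}.

We show that submultiplicativity of the operator norm can replace all of these tools. The contributions are the following.
\begin{itemize}
\item We bound the mean of any product of the summands by a number that does not depend on the order of the factors. To do so, we insert a conditional expectation before the first and after the last occurrence of each summand. With this bound the exponential series factors as it does for scalars.
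\item We deduce the theorem of \cite{YS} directly, with no symmetrization, no induction, and no splitting into bias and fluctuation. The value $C=6$, obtained in \cite{YS} for $m\geq9$, holds for all $m$.
\end{itemize}

Three ingredients are borrowed. The final use of Markov's inequality is that of \cite{AW}. Comparing matrix moments with scalar moments term by term is the strategy of Buchholz's proof of the operator Khintchine inequality \cite{Bu}; see also \cite{HT}. Viewing a random matrix as a multiplication operator on random vectors is the starting point of the recent work \cite{BK}, which treats Gaussian series on Fock space and announces Bernstein-type inequalities for a sequel. Our operators $\bX_kP_k$ and $P_k\bX_k$ below are analogues of the creation and annihilation operators used there. We have not seen the insertion argument in the literature, and none of these works is needed to check it.

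Section \ref{problem} fixes the notation. Section \ref{conditioning} states and proves the theorem, and Section \ref{conclusion} comments on the scope of the method.

\section{Problem Statement}\label{problem}
Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|_2$ denote the Euclidean norm of a vector and the spectral norm of a matrix. Given weights $\{\bom_k\}_{k\in[N]}\subset\mathbb{R}^d$ drawn independently from a density $\rho$, a random Fourier feature model is a function $\bx\mapsto\sum_{k=1}^Nc_k\exp(i\langle\bom_k,\bx\rangle)$. Its values at fixed data points $\{\bx_j\}_{j\in[m]}\subset\mathbb{R}^d$ form the vector $\bA\mathbf{c}$, where
\begin{equation}\label{A}
\bA\in\mathbb{C}^{m\times N},\qquad \bA_{j,k}=\exp(i\langle\bom_k,\bx_j\rangle).
\end{equation}

\begin{problem}
Show from first principles that, for well-separated data and $N$ of order $m\log m$, the matrix $\frac1N\bA\bA^*$ is close to $\bI_m$ with high probability.
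\end{problem}

\section{Conditioning of Random Feature Matrix}\label{conditioning}
Throughout, $\rho$ is the centered multivariate Student's $t$ density with scale $\sigma>0$ and $\nu>0$ degrees of freedom:
\begin{equation*}
\rho(\bom)\propto\left(1+\frac{\|\bom\|_2^2}{\sigma^2\nu}\right)^{-\frac{\nu+d}{2}}.
\end{equation*}

\subsection{Background}
We recall the classical formula for the characteristic function of $\rho$. A sample from $\rho$ can be written as $\bom=\sigma\sqrt{\nu/(2s)}\,\mathbf{g}$, where $\mathbf{g}\sim\mathcal{N}(\mathbf{0},\bI_d)$ and $s$ is an independent Gamma variable with shape $\nu/2$ and scale $1$. Averaging over $\mathbf{g}$ first gives $\E\exp(i\langle\bom,\bx\rangle)=\phi(\|\bx\|_2)$, where for $r>0$:
\begin{equation}\label{phi}
\phi(r)=\frac{1}{\Gamma(\frac\nu2)}\int_0^\infty s^{\nu/2-1}\exp\left(-s-\frac{\sigma^2\nu r^2}{4s}\right)ds
=\frac{(\sigma\sqrt\nu\,r)^{\nu/2}}{2^{\nu/2-1}\Gamma(\frac\nu2)}K_{\nu/2}(\sigma\sqrt\nu\,r).
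\end{equation}
The second equality is the integral representation $\int_0^\infty s^{a-1}e^{-s-z^2/(4s)}ds=2(z/2)^aK_a(z)$, $z>0$, of the modified Bessel function of the second kind \cite[(10.27.3), (10.32.10)]{DLMF}. The integral shows that $\phi$ is positive and decreasing.

\subsection{Main Result}
The hypotheses are those of \cite{YS}, except that we omit the compact domain containing the data, which plays no role.

\begin{assumption}\label{assumption}
For some $\kappa>0$, the data satisfy $\|\bx_j-\bx_{j'}\|_2\geq\kappa$ whenever $j\neq j'$. The weights $\{\bom_k\}_{k\in[N]}$ are i.i.d.\ with density $\rho$, and $\bA$ is given by \eqref{A}.
\end{assumption}

\begin{theorem}[Concentration of the Feature Matrix, {\cite[Theorem 3.1]{YS}}]\label{main}
Let Assumption \ref{assumption} hold and let $\delta,\eta\in(0,1)$. If
\begin{align}
&N\geq6\eta^{-2}m\log\left(\frac{2m}{\delta}\right),\label{cond1}\\
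&\frac{(\sigma\sqrt\nu\kappa)^{\nu/2}}{2^{\nu/2-1}\Gamma(\frac\nu2)}K_{\nu/2}(\sigma\sqrt\nu\kappa)\leq\frac\eta m,\label{cond2}
\end{align}
then
\begin{equation*}
\mathbb{P}\left(\left\|\frac1N\bA\bA^*-\bI_m\right\|_2\leq2\eta\right)\geq1-\delta.
\end{equation*}
\end{theorem}

For $\eta<1/2$, this event places every singular value of $\bA/\sqrt N$ between $\sqrt{1-2\eta}$ and $\sqrt{1+2\eta}$. In particular, $\bA$ has full row rank, and the model can interpolate any values on the data.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\bW_k$ be the $k$-th column of $\bA$, and set
\begin{equation*}
\bX_k=\bW_k\bW_k^*-\bI_m,\qquad \bS=\sum_{k=1}^N\bX_k=\bA\bA^*-N\bI_m.
\end{equation*}
The matrix $\E\bX_k$ has zero diagonal, and by \eqref{phi} and \eqref{cond2} its other entries lie in $[0,\eta/m]$. Its Frobenius norm is therefore at most $\eta$. Since $\bW_k^*\bW_k=m$, the eigenvalues of $\bX_k$ lie in $\{-1,m-1\}$ and $\bX_k^2=(m-2)\bX_k+(m-1)\bI_m$. Hence:
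\begin{equation}\label{three}
\|\bX_k\|_2\leq m,\qquad\|\E\bX_k\|_2\leq\eta,\qquad\|\E[\bX_k^2]\|_2\leq2m.
\end{equation}

\emph{The mean of a product.} Put $a_0=1$, $a_1=\eta$, and $a_n=2m^{n-1}$ for $n\geq2$. Let $\bM=\bX_{k_1}\cdots\bX_{k_p}$ be a product in which each index $k$ occurs $n_k$ times. We claim that for every fixed unit vector $\bv\in\mathbb{C}^m$:
\begin{equation}\label{word}
\left|\E[\bv^*\bM\bv]\right|\leq\prod_{k=1}^Na_{n_k}.
\end{equation}

Let $\mathcal{H}$ be the space of square-integrable $\mathbb{C}^m$-valued functions of $(\bom_1,\dots,\bom_N)$, with inner product $\langle f,g\rangle_{\mathcal H}=\E[f^*g]$ and operator norm $\|\cdot\|$. Multiplication by $\bX_k$ is a self-adjoint operator on $\mathcal{H}$. Let $P_k$ be the orthogonal projection that integrates out $\bom_k$. By independence, $P_k$ commutes with $P_\ell$ and $\bX_\ell$ for $\ell\neq k$, and $P_k\bX_k^nP_k=\E[\bX_k^n]P_k$. Thus \eqref{three} gives:
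\begin{equation}\label{ops}
\|\bX_k\|\leq m,\qquad\|P_k\bX_kP_k\|\leq\eta,\qquad\|P_k\bX_k\|=\|\bX_kP_k\|=\|P_k\bX_k^2P_k\|^{1/2}\leq\sqrt{2m}.
\end{equation}

Regard $\bv$ as a constant function. Then $P_k\bv=\bv$, so
\begin{equation*}
\E[\bv^*\bM\bv]=\langle\bv,\bM\bv\rangle_{\mathcal H}=\langle\bv,P_k\bM P_k\bv\rangle_{\mathcal H}.
\end{equation*}
If $k$ occurs in $\bM$, commute the two copies of $P_k$ inward until they meet the first and the last occurrence of $\bX_k$. Repeat this for every index that occurs, which does not change the inner product. For example, $\bX_1\bX_2\bX_1\bX_3\bX_2\bX_1$ is replaced by
\begin{equation*}
(P_1\bX_1)\,(P_2\bX_2)\,\bX_1\,(P_3\bX_3P_3)\,(\bX_2P_2)\,(\bX_1P_1).
\end{equation*}
Now bound the inner product by the product of the norms of these factors, using \eqref{ops}. An index that occurs once contributes at most $\eta=a_1$. An index that occurs $n\geq2$ times contributes at most $\sqrt{2m}\cdot m^{n-2}\cdot\sqrt{2m}=a_n$. This proves \eqref{word}.

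\emph{The scalar calculation.} Let $0<t\leq1/m$. Since $\bS$ is bounded, the series $e^{\pm t\bS}=\sum_p(\pm t)^p\bS^p/p!$ can be averaged term by term. When $n_1+\dots+n_N=p$, the expansion of $\bS^p$ contains $p!/(n_1!\cdots n_N!)$ products with these multiplicities. So \eqref{word} yields:
\begin{equation}\label{mgf}
\E[\bv^*e^{\pm t\bS}\bv]\leq\sum_{n_1,\dots,n_N\geq0}\ \prod_{k=1}^N\frac{a_{n_k}t^{n_k}}{n_k!}
=\Bigg(\sum_{n\geq0}\frac{a_nt^n}{n!}\Bigg)^{N}\leq\left(1+\eta t+\tfrac32mt^2\right)^N,
\end{equation}
where the last step uses $mt\leq1$ and $\sum_{n\geq2}1/n!=e-2\leq3/4$. Summing over an orthonormal basis gives $\E\tr e^{\pm t\bS}\leq m\exp\left(N\eta t+\frac32Nmt^2\right)$.

Since $\bS$ is Hermitian, $e^{t\|\bS\|_2}\leq\tr e^{t\bS}+\tr e^{-t\bS}$. By Markov's inequality with $t=\eta/(3m)$, and then by \eqref{cond1}:
\begin{equation*}
\mathbb{P}\left(\|\bS\|_2>2\eta N\right)\leq2m\exp\left(-N\eta t+\tfrac32Nmt^2\right)=2m\exp\left(-\frac{N\eta^2}{6m}\right)\leq\delta.\qedhere
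\end{equation*}
\end{proof}

\begin{remark}
The law of the weights entered only through the bound $|\E\exp(i\langle\bom_k,\bx_j-\bx_{j'}\rangle)|\leq\eta/m$ for $j\neq j'$. The proof therefore applies unchanged to Gaussian weights, and to the tensor-product Cauchy weights of \cite{LNS}, whenever this bound holds.
\end{remark}

\section{Conclusion}\label{conclusion}
We proved the concentration theorem of Yu and Schaeffer from the single estimate \eqref{word}. That estimate ignores the order of the factors, so no trace inequality is needed to factor the exponential series in \eqref{mgf}. The method measures the variance by $\sum_k\|\E[\bX_k^2]\|_2$, whereas Lieb's theorem gives the possibly smaller quantity $\|\sum_k\E[\bX_k^2]\|_2$. The two coincide for identically distributed summands, which is why nothing is lost for random features.

\begin{thebibliography}{99}\small

\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48(3):569--579, 2002.

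\bibitem{BK} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem{Bu} A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319(1):1--16, 2001.

\bibitem{CS} Z.~Chen and H.~Schaeffer. Conditioning of random Fourier feature matrices: double descent and generalization error. \emph{Inf. Inference}, 13(2), 2024.

\bibitem{CSW} Z.~Chen, H.~Schaeffer, and R.~Ward. Concentration of random feature matrices in high-dimensions. arXiv:2204.06935, 2022.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.}, 4:341--450, 1999.

\bibitem{LNS} C.~Liao, D.~Needell, and H.~Schaeffer. Cauchy random features for operator learning in Sobolev space. arXiv:2503.00300, 2025.

\bibitem{MJ} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42(3):906--945, 2014.

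\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}. \url{https://dlmf.nist.gov}.

\bibitem{Ol} R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.}, 15:203--212, 2010.

\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{Re} B.~Recht. A simpler approach to matrix completion. \emph{J. Mach. Learn. Res.}, 12:3413--3430, 2011.

\bibitem{Ru} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164(1):60--72, 1999.

\bibitem{Tr12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem{Tr16} J.~A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}, 2016. arXiv:1506.04711.

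\bibitem{YS} X.~Yu and H.~Schaeffer. Regularized random Fourier features and finite element reconstruction for operator learning in Sobolev space. arXiv:2512.17884, 2025.

\end{thebibliography}
\end{document}
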